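# The Price of Nearest-Center Assignment for Individually Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner, Awasthi and Morgenstern call a clustering individually fair if no data point has a smaller average distance to another cluster than to its own. Every metric space is known to have a clustering that meets this condition up to a constant factor. Most algorithms used in practice, however, choose centers and send each point to the nearest one. We determine how much fairness this rule costs when the centers are data points. On the negative side, we construct $n$-point metrics in which *every* choice of centers violates fairness by a factor $\Omega(2^{\sqrt{2\log_2 n}})$. On the positive side, we give an efficient algorithm that matches this bound up to a constant factor. For Euclidean data and any fixed number of clusters, the worst-case factor is $2^{\Theta(\sqrt{\log n})}$. We also construct data sets on which every fixed point of Lloyd's algorithm violates fairness by a factor $\Omega(\sqrt{n/\log n})$, which is tight up to the logarithm.

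## 1 Introduction

Kleindessner et al. (2020) proposed to judge a clustering from the viewpoint of each individual, who compares her average distance to her own cluster with her average distance to every other cluster. They proved that on the real line all individuals can be satisfied, and that in the plane this can fail. They then measured the *maximum violation*, the largest ratio between the two averages, for standard methods such as $k$-center, $k$-medoids and $k$-means++. They closed by asking for algorithms with provable bounds on the violation, and in particular for guarantees for $k$-means++.

Aamand et al. (2023) achieved a constant violation in every metric space, but their algorithm does not assign points to their nearest centers. Ahmadi et al. (2022) gave bad examples for several standard algorithms. These results leave open whether the standard algorithms merely choose the wrong centers, or whether nearest-center assignment is itself the obstacle. The question matters because nearest-center assignment describes a clustering by $k$ representatives, can be checked by each individual, and extends to new data.

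We show that the assignment rule is the obstacle, and we determine its cost. Throughout, $n$ is the number of data points and $\log=\log_2$. Our contributions are as follows:

- We construct metrics in which every choice of $k$ data points as centers gives a violation of $\Omega(2^{\sqrt{2\log k}})$, where $k$ can be as large as $n/2$.
- We give a polynomial-time algorithm that, for every metric and every $k$, finds centers with violation $O(2^{\sqrt{2\log n}})$. Hence the worst case over all metrics and all $k$ is $\Theta(2^{\sqrt{2\log n}})$.
- We prove a lower bound of $2^{\Omega(\sqrt{\log n})}$ for Euclidean data and every fixed $k\ge2$.
- We show that no initialization of Lloyd's algorithm can guarantee a violation of $o(\sqrt{n/\log n})$. In contrast, an optimal $k$-means clustering in $\mathbb R^m$ has violation $O(\sqrt{\min\{m,n\}})$.

## 2 Fairness Notion and Center-based Clusterings

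Let $\mathcal D$ be a set of $n$ points with a metric $d$, and let $2\le k\le n$. A $k$-clustering $\mathcal C=(C_1,\dots,C_k)$ is a partition of $\mathcal D$ into $k$ non-empty sets, and $C(x)$ is the cluster containing $x$. We write $\bar d(x,C)$ for the average of $d(x,y)$ over $y\in C\setminus\{x\}$, with $\bar d(x,\{x\})=0$. We write $d(x,S)=\min_{y\in S}d(x,y)$, with $d(x,\emptyset)=\infty$.

**Definition 1 (Maximum violation; Kleindessner et al., 2020).** The maximum violation of $\mathcal C$ is
$$\mathrm{MVi}(\mathcal C)=\max_{x\in\mathcal D}\ \max_{C_i\ne C(x)}\frac{\bar d(x,C(x))}{\bar d(x,C_i)}.$$
The clustering is individually fair if $\mathrm{MVi}(\mathcal C)\le1$.

**Definition 2 (Center-based clustering; Lloyd fixed point).** A clustering is *center-based* if there are data points $c_i\in C_i$ such that
$$d(x,c_i)\le d(x,c_j)\qquad\text{for all } i,j \text{ and all } x\in C_i. \tag{1}$$
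A clustering of a Euclidean data set is a *Lloyd fixed point* if (1) holds with $c_i$ equal to the mean of $C_i$.

The greedy $k$-center algorithm of Gonzalez (1985), $k$-medoids, discrete $k$-median and the seeding step of $k$-means++ (Arthur and Vassilvitskii, 2007) all produce center-based clusterings. Any run of Lloyd's algorithm that converges with $k$ non-empty clusters produces a Lloyd fixed point. Our lower bounds apply to all clusterings of the respective type, however they are computed and however ties are broken.

### 2.1 Related Work and Concepts

**Approximate Individual Fairness.** The notion is now also called individual preference (IP) stability (Ahmadi et al., 2022). The analysis of Aamand et al. (2023) gives $\mathrm{MVi}\le240$ in every metric. Mosenzon and Vakilian (2024) show that local search achieves $O(\log n)$. Neither method is center-based.

**Fairness of Center-based Algorithms.** Two works are closest to ours. Ahmadi et al. (2022, Theorem 2) give separate examples on which $k$-means++, $k$-center and single linkage have arbitrarily large violation. Aamand et al. (2023) remark that their algorithm would lose its guarantee if it assigned points to their closest centers. Both statements concern particular algorithms. Aamand et al. also show that Gonzalez's algorithm has violation at most 3 when averages are replaced by maxima, which implies $\mathrm{MVi}\le3n$. We know of no better previous guarantee for center-based clusterings, and of no previous super-constant lower bound that holds for all of them. For a different goal, Conroy et al. (2026) show that nearest-center assignment can rule out balanced cluster sizes.

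**Weighted Selection of Centers.** Our algorithm uses the weighted farthest-first rule of Dyer and Frieze (1985). Preferring centers in dense regions is a familiar heuristic (Rodriguez and Laio, 2014) and is central to the algorithm of Aamand et al. From the latter we borrow the observation that a cluster lying close to an outside point must contain a dense ball. The choice of weights and the analysis of the resulting nearest-center clusters are ours.

## 3 Lower Bound for General Metrics

Our main result rules out a constant, and even a polylogarithmic, guarantee for center-based clusterings.

**Theorem 1 (Every choice of centers is unfair).** *Let $k\ge1536$ and $2k\le n\le k^{3/2}$. There is an $n$-point metric space in which every center-based $k$-clustering $\mathcal C$ satisfies*
$$\mathrm{MVi}(\mathcal C)\ \ge\ \tfrac1{256}\cdot2^{\sqrt{2\log k}}.$$

The proof is in Appendix A, and its idea is as follows. Every point has a radius in $\{1,2,4,\dots,2^L\}$, and most distances equal the larger of the two radii. The center $c$ of smallest radius attracts many far points, so its cluster has width of order $2^L$.

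Halfway between $c$ and another center $c'$ there is a large group of almost identical points. All but one of them join $c'$, and they dominate its cluster. The remaining one joins $c$ and suffers a violation of order $2^L$.

Moving $c'$ into this group only repeats the situation at half the radius. After $L$ such moves, $c'$ is too close to $c$. The group that blocks a center of radius $2^j$ is larger than that center's own group by a factor $2^{j+1}$. Hence $2^{L^2/2+O(L)}$ points suffice.

## 4 A Matching Algorithm

Let $\Lambda=2^{\sqrt{2\log n}}$. For a function $R:\mathcal D\to[1,\Lambda]$, the weighted farthest-first rule chooses $c_1$ to minimize $R$. For $i=2,\dots,k$ it chooses
$$c_i\in\operatorname*{argmax}_{y\in\mathcal D}\ \frac{d(y,S_{i-1})}{R(y)},\qquad S_{i-1}=\{c_1,\dots,c_{i-1}\}.$$
Ties are broken by a fixed order on $\mathcal D$. Let $\rho(R)>0$ be the value of the last maximum. The maxima are non-increasing in $i$, so for all $i$ and all $y\in\mathcal D$,
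$$d(c_i,S_{i-1})\ge\rho(R)\,R(c_i),\qquad d(y,S_{k-1})\le\rho(R)\,R(y). \tag{2}$$
We need three properties of this rule (proof in Appendix B).

**Lemma 1 (Weighted farthest-first centers).**

*(a) If $d(y,c_i)\le d(y,S_{i-1})$, then $R(y)\ge R(c_i)/2$.*

*(b) For all $i\ne j$, we have $d(c_i,c_j)\ge\rho(R)R(c_i)/2$.*

*(c) If $R\ge R'$ pointwise, then $\rho(R)\le4\rho(R')$.*

For $\delta>0$, let $b_\delta(y)$ be the number of data points at distance at most $\delta$ from $y$. We use the weights
$$R_\delta(y)=2^{u_\delta(y)},\qquad u_\delta(y)=\sqrt{2\log\big(n/b_\delta(y)\big)}.$$
They lie in $[1,\Lambda]$ and are non-increasing in $\delta$.

We first choose $\delta$. Let $\rho_1$ be the value of $\rho$ for the constant function 1. Comparing $R_\delta$ with the constant functions $1$ and $\Lambda$ in Lemma 1(c) gives
$$\rho_1/(4\Lambda)\le\rho(R_\delta)\le4\rho_1 .$$
Start with $\delta=\rho_1/(32\Lambda)$, and double $\delta$ as long as $\rho(R_{2\delta})\ge16\delta$. The inequality $\rho(R_\delta)\ge8\delta$ holds throughout, so there are at most $\log\Lambda+4$ doublings. At the end, Lemma 1(c) gives
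$$8\delta\le\rho(R_\delta)\le4\rho(R_{2\delta})<64\delta. \tag{3}$$

The algorithm outputs the centers chosen for $R_\delta$ and assigns every point to a nearest center. We now drop the subscript $\delta$ and write $\rho=\rho(R)$.

By (2) and (3), every cluster has diameter at most $2\rho\Lambda\le128\Lambda\delta$. It remains to bound $\bar d(x,C_i)$ from below for $x\notin C_i$.

The weights are chosen so that no point of a cluster is much denser than its center. Let $h\in C_i$. Lemma 1(a) gives $u(h)\ge u(c_i)-1$, and therefore $u(c_i)^2-u(h)^2\le2u(c_i)$. Since $b=n2^{-u^2/2}$, this says
$$b(h)\le R(c_i)\,b(c_i). \tag{4}$$

Next, every $x\in C_j$ with $j\ne i$ satisfies
$$d(x,c_i)\ \ge\ d(c_i,c_j)/2\ \ge\ \rho R(c_i)/4\ \ge\ 2\delta R(c_i),$$
by (1), Lemma 1(b) and (3). So the $b(c_i)$ points within distance $\delta$ of $c_i$ all belong to $C_i$, and each of them is at distance at least $\delta R(c_i)$ from $x$.

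If at least half of $C_i$ is farther than $\delta/2$ from $x$, then $\bar d(x,C_i)\ge\delta/4$. Otherwise, any $h\in C_i$ within distance $\delta/2$ of $x$ has $b(h)\ge|C_i|/2$, and (4) gives
$$\bar d(x,C_i)\ \ge\ \frac{\delta R(c_i)\,b(c_i)}{|C_i|}\ \ge\ \frac{\delta\, b(h)}{|C_i|}\ \ge\ \frac\delta2 .$$
In both cases the violation is at most $512\Lambda$. Each value of $\delta$ takes $O(n^2)$ operations. This proves:

**Theorem 2 (Matching upper bound).** *For every $n$-point metric space and every $2\le k\le n$, a center-based $k$-clustering with $\mathrm{MVi}\le512\cdot2^{\sqrt{2\log n}}$ can be computed with $O(n^2\sqrt{\log n})$ operations.*

The difference $\sqrt{2\log n}-\sqrt{2\log k}$ is bounded when $\log(n/k)\le\sqrt{\log n}$. Theorems 1 and 2 therefore give:

**Corollary 1 (Price of nearest-center assignment).** *The worst case, over all $n$-point metrics and all $k$, of the violation of the fairest center-based $k$-clustering is $\Theta(2^{\sqrt{2\log n}})$. For large $n$, this order is attained for every $k$ with $n2^{-\sqrt{\log n}}\le k\le n/2$.*

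## 5 Euclidean Case

### 5.1 Data Points as Centers

Theorem 1 uses a general metric and many clusters. Both can be avoided at the cost of a constant in the exponent (proof in Appendix C).

**Theorem 3 (Euclidean data and few clusters).** *Let $k\ge2$ and $n-k\ge2^{25}$. There is a Euclidean data set of $n$ points in which every center-based $k$-clustering satisfies*
$$\mathrm{MVi}\ \ge\ \tfrac1{24}\cdot2^{\frac14\sqrt{\log(n-k)}}.$$

Together with Theorem 2, this shows that the worst-case violation is $2^{\Theta(\sqrt{\log n})}$ for every $2\le k\le n/2$, both for Euclidean data and for general metrics.

### 5.2 Cluster Means as Centers

Lloyd's algorithm may place centers outside the data set, so Theorem 3 does not apply to it. Requiring the centers to be cluster means turns out to be far more costly in the worst case (proof in Appendix D).

**Theorem 4 (Lloyd fixed points).**

*(a) For all $k\ge2$ and $N\ge3$, there is a set of $5N+k+4$ points in $\mathbb R^{N+1}$ on which every Lloyd fixed point with $k$ clusters has $\mathrm{MVi}=\Omega(\sqrt{N/\log N})$.*

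*(b) Every optimal $k$-means clustering of a data set in $\mathbb R^m$ is a Lloyd fixed point with $\mathrm{MVi}\le1+6\sqrt m$.*

Since $n$ points span at most $n-1$ dimensions, the two bounds match up to a factor $O(\sqrt{\log n})$ for fixed $k$. Part (a) shows that better seeding and restarts cannot give $k$-means++ a dimension-free guarantee. Part (b) shows that in low dimension, a large violation can only come from failing to reach the optimum.

## 6 Discussion

Unrestricted clusterings can always be fair up to a constant. We showed that nearest-center assignment with data points as centers raises this factor to $\Theta(2^{\sqrt{2\log n}})$, and that requiring a Lloyd fixed point raises it to about $\sqrt n$. These are worst-case statements. Our examples are high-dimensional, and those of Theorems 1 and 3 are very large. They do not conflict with the good behavior of $k$-means++ observed by Kleindessner et al. (2020).

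Several questions remain. Is the constant $\sqrt2$ in the exponent also correct for fixed $k$, or for Euclidean data? Can the logarithm in Theorem 4(a) be removed? Finally, is a constant violation always achievable in Euclidean space if the centers may be arbitrary points, rather than data points or cluster means?

## References

A. Aamand, J. Y. Chen, A. Liu, S. Silwal, P. Sukprasert, A. Vakilian, and F. Zhang. Constant approximation for individual preference stable clustering. In *NeurIPS*, 2023.

S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert, and A. Vakilian. Individual preference stability for clustering. In *ICML*, 2022.

D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.

J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, and J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.

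M. E. Dyer and A. M. Frieze. A simple heuristic for the p-centre problem. *Operations Research Letters*, 3:285–288, 1985.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

M. Kleindessner, P. Awasthi, and J. Morgenstern. A notion of individual fairness for clustering. arXiv:2006.04960, 2020.

R. Mosenzon and A. Vakilian. Scalable algorithms for individual preference stable clustering. arXiv:2403.10365, 2024.

A. Rodriguez and A. Laio. Clustering by fast search and find of density peaks. *Science*, 344:1492–1496, 2014.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

# Appendix

## A Proof of Theorem 1

**The trees.** Let $L$ be the largest integer with $P:=2^{L(L+5)/2}\le k/12$. Then $L\ge2$. By maximality,
$$(L+4)^2\ge(L+1)(L+6)+8>2\log k.$$
It therefore suffices to prove $\mathrm{MVi}\ge2^L/16$.

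Consider a rooted tree of depth $L$ in which every node at depth $j<L$ has $2^j$ children. It has $N_j=2^{j(j-1)/2}$ nodes at depth $j$. Place at each such node a *cloud* of $M_j=P/(4^jN_j)$ points, each with *radius* $r=2^j$. Thus
$$M_0=P,\qquad M_L=2^L,\qquad M_{j-1}=2^{j+1}M_j.$$
One point of each cloud is its *reserve*, and the others form its *bulk*. The tree holds $\sum_jP4^{-j}<k/9$ points.

For a node $v$ at depth $j$, let $T(v)$ be the union of the clouds of $v$ and its descendants. Then
$$\sum_{y\in T(v)}r(y)=\sum_{i=j}^L\frac{P4^{-i}}{N_j}\,2^i\ \le\ 2^{j+1}M_j. \tag{5}$$

**The data set.** The set $\mathcal D$ consists of a point $o$ of radius 1 and $q=\lceil(n-1)/(k-2)\rceil\ge3$ *blocks*, whose sizes differ by at most one. The block sizes lie between $k/2$ and $k-2$, so $q\le2n/k$.

Block $\tau$ consists of a copy $T_\tau$ of the tree's points and a set $Z_\tau$ of *outer points* of radius $2^L$. Let $U_\tau$ be the bulk of one fixed leaf of $T_\tau$, and let $U=\bigcup_\tau U_\tau$. Since $P\ge8^L$, we have
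$$|U|\le q2^L\le2\sqrt k\,(k/12)^{1/3}<k. \tag{6}$$

**The metric.** Two points are *related* if they are equal, or if they lie in the same tree and the node of one is equal to or an ancestor of the node of the other. Put
$$d_0(x,y)=\begin{cases}|r(x)-r(y)|&\text{if $x,y$ are related},\\ \max\{r(x),r(y)\}&\text{otherwise.}\end{cases}$$

We check that $d_0(x,z)\le d_0(x,y)+d_0(y,z)$. Every value of $d_0$ is at least the difference of the two radii, which settles the case of related $x,z$. So let $x,z$ be unrelated, with $r(x)\ge r(z)$.

- If $x,y$ are unrelated, then $d_0(x,y)\ge r(x)$.
- If $y,z$ are unrelated, the sum is at least $|r(x)-r(y)|+r(y)\ge r(x)$.
- Otherwise the node of $y$ is a proper ancestor of both other nodes, and the sum is $r(x)+r(z)-2r(y)\ge r(x)$.

We now perturb $d_0$ to remove ties. Two points are *linked* if one lies in the bulk of a node and the other lies in the cloud of a child of that node. Define the symmetric function
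$$\sigma(x,y)=\begin{cases}-1&\text{if $x,y$ are linked},\\ +1&\text{if they are not linked and, for some $\tau$, one lies in $U_\tau$ and the other outside $Z_\tau$},\\ 0&\text{otherwise.}\end{cases}$$
Number the points by $\iota:\mathcal D\to\{1,\dots,n\}$ in order of non-decreasing radius, with $o$ first and the points of $U$ last. For $x\ne y$ set
$$d(x,y)=d_0(x,y)+\frac{5n+n\sigma(x,y)+\iota(x)+\iota(y)}{8n}.$$
The added term lies in $(1/2,1)$, so $d$ is a metric with $d_0\le d\le d_0+1$. Since $d_0$ is integer-valued, a non-center $y$ joins the center $z$ that lexicographically minimizes
$$\big(d_0(y,z),\ \sigma(y,z),\ \iota(z)\big).$$

**An arbitrary set of centers.** Fix any $k$ centers. Let $c$ be the first of them in the numbering, and let $C$ be its cluster. By (6), $c\notin U$.

*Claim 1: We have $o\in C$. Every $x\in C$ that is not an outer point satisfies $\bar d(x,C)\ge2^L/4$.*

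If $o$ is a center, then $o=c$. If $y$ is a non-center that is either $o$ or an outer point, then $c$ minimizes each of the three coordinates for $y$, so $y\in C$. At least $n-1-2n/9-k\ge n/4$ outer points are non-centers. Each is at distance at least $2^L$ from $x$.

*Claim 2: Let $c'\ne c$ be a center and let $y$ be a non-center unrelated to $c'$. Then $y$ does not join $c'$, unless $y\in U_\tau$ and $c'\in Z_\tau$ for some $\tau$.*

Since $r(c)\le r(c')$, we have $d_0(y,c)\le d_0(y,c')$. If $y\notin U$, then $\sigma(y,c)\le0\le\sigma(y,c')$. If $y\in U$ and the exception does not apply, then $\sigma(y,c')=1\ge\sigma(y,c)$. Finally, $\iota(c)<\iota(c')$.

*Claim 3: There are a point $x\in C$ that is not an outer point and a cluster $C'\ne C$ with $\bar d_0(x,C')\le3$.*

Every block has at most $k-2$ points, so at least two blocks contain centers. Fix such a block $\tau$ that does not contain $c$.

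**Case 1: $T_\tau$ contains no center.** Let $c'$ be the first center in $Z_\tau$, and let $C'$ be its cluster. Let $x$ be the reserve of the leaf whose bulk is $U_\tau$.

All points of this leaf have $d_0$-distance $2^L$ to all centers. By the definitions of $\sigma$ and $\iota$, the points of $U_\tau$ join $c'$, while $x$ joins $c$. Claim 2 gives $C'=U_\tau\cup\{c'\}$. Hence $\bar d_0(x,C')=2^L/2^L=1$.

In the remaining cases, $T_\tau$ contains a center. Let $c'$ be the first one, $v$ its node, $j$ the depth of $v$, and $C'$ its cluster. There is no center in $T_\tau$ at depth less than $j$, and $r(c)\le2^j$. By Claim 2, every point of $C'$ is related to $c'$.

**Case 2: $r(c)<2^j$.** Then $j\ge1$ and $r(c)\le2^{j-1}$. Let $h$ be the parent of $v$. A point $y$ at an ancestor of $v$ of depth $i<j-1$ has
$$d_0(y,c')=2^j-2^i>2^{j-1}\ge d_0(y,c),$$
so $y\notin C'$.

A point at $h$ has $d_0$-distance at least $2^{j-1}$ to every center, with equality for both $c$ and $c'$. The bulk of $h$ joins $c'$, which is the first center linked to it. The reserve $x$ of $h$ is linked to no center and has $\sigma(x,c)=0$, so it joins $c$.

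Thus $C'$ consists of the bulk of $h$ and a non-empty subset of $T(v)$. In particular, $|C'|\ge M_{j-1}$. Now $d_0(x,\cdot)$ vanishes on the bulk of $h$ and is at most $r(\cdot)$ on $T(v)$. By (5),
$$\bar d_0(x,C')\le2^{j+1}M_j/M_{j-1}=1.$$

**Case 3: $r(c)=2^j$.** Take $x=o$. Suppose first that the root cloud of $T_\tau$ contains at least three centers. Then two of them lie in its bulk, and every non-center has the same values of $d_0$ and $\sigma$ to these two. The later one therefore forms a singleton cluster. This cluster has $d_0$-distance 1 from $o$, which proves the claim.

Now suppose that the root cloud contains at most two centers, and let $y$ be a non-center in it. The centers minimizing $d_0(y,\cdot)$ are exactly those at depth $j$ in $T_\tau$: their distance is $2^j-1$, while all other centers have distance at least $2^j$. On the points of this depth, $\sigma(y,\cdot)$ is constant, except that it may be larger on the points of $U_\tau$, which are numbered last.

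So $y$ joins $c'$, and $|C'|\ge P-1$. Since $C'\subseteq T_\tau$ and $d_0(o,\cdot)=r(\cdot)$ on $T_\tau$, inequality (5) for the root gives
$$\bar d_0(o,C')\le 2P/(P-1)\le3.$$

This proves Claim 3. For its point $x$ we have $\bar d(x,C')\le4$, and Claim 1 gives $\mathrm{MVi}\ge2^L/16$. $\square$

## B Proof of Lemma 1

Write $\rho=\rho(R)$.

(a) For $i=1$ this follows from the choice of $c_1$. For $i>1$, the hypothesis gives
$$0<d(c_i,S_{i-1})\le d(c_i,y)+d(y,S_{i-1})\le2d(y,S_{i-1}).$$
By the choice of $c_i$,
$$\frac{d(y,S_{i-1})}{R(y)}\le\frac{d(c_i,S_{i-1})}{R(c_i)}\le\frac{2d(y,S_{i-1})}{R(c_i)},$$
and the claim follows.

(b) For $j<i$ this follows from (2). Let $j>i$, and suppose that $d(c_i,c_j)<\rho R(c_i)/2$. By (2),
$$d(c_j,S_{i-1})\ge\rho R(c_i)-d(c_i,c_j)>d(c_i,c_j).$$
Part (a) gives $R(c_j)\ge R(c_i)/2$. Applying (2) to $c_j$ now gives $d(c_i,c_j)\ge\rho R(c_j)\ge\rho R(c_i)/2$, a contradiction.

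(c) Map each of the $k$ centers for $R$ to a nearest one among the first $k-1$ centers for $R'$. Two centers $c_i,c_j$ have the same image, say with $R(c_i)\ge R(c_j)$. By (b), and by (2) applied to $R'$,
$$\tfrac12\rho(R)R(c_i)\le d(c_i,c_j)\le\rho(R')\big(R'(c_i)+R'(c_j)\big)\le2\rho(R')R(c_i).\qquad\square$$

## C Proof of Theorem 3

The following lemma reduces both Theorem 3 and Theorem 4(a) to the case $k=2$.

**Lemma 2 (Adding a cluster).** *Let $k\ge2$, and suppose that every center-based $k$-clustering of $X\subset\mathbb R^m$ has $\mathrm{MVi}\ge\alpha$. Then for some $p\in\mathbb R^m\setminus X$, every center-based $(k+1)$-clustering of $X\cup\{p\}$ has $\mathrm{MVi}\ge\alpha$. The same holds for Lloyd fixed points.*

*Proof.* Choose $p$ with $d(p,X)>\alpha|X|\operatorname{diam}(X)$. If $p$ shares its cluster with some $x\in X$, then $\bar d(x,C(x))>\alpha\operatorname{diam}(X)$, while the average distance from $x$ to any other cluster is at most $\operatorname{diam}(X)$. Otherwise $\{p\}$ is a cluster. Removing it leaves a $k$-clustering of $X$ of the same type, whose violation is no larger. $\square$

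Let $\ell\ge1$ be an integer, $t=2^\ell$, and $n\ge2^{(4\ell+1)^2}$. We construct $n$ Euclidean points on which every center-based 2-clustering has $\mathrm{MVi}\ge t/10$. The theorem follows by using this construction with $n-k+2$ points and $\ell=\lfloor(\sqrt{\log(n-k)}-1)/4\rfloor$, and then applying Lemma 2 a total of $k-2$ times.

**The data set.** Let $H=4\ell$. Take a forest of $2t^{2H}$ complete binary trees of height $H$. A node of height $i$ has radius $r=2^{i/4}$, so leaves have radius 1 and roots have radius $t$.

Each root carries a cloud of one point. If a node carries $M$ points, its two children carry $tM$ and $t^2M$ points. Each non-root cloud again consists of one reserve and a bulk.

Every cloud has at most $t^{2H}$ points, so the forest holds $F\le4t^{4H+4}$ points. The remaining $n-F$ points lie at an isolated node of radius 0, the *anchor*. Since
$$(t^2+1)F\le2^{16\ell^2+6\ell+3}\le n,$$
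the anchor holds at least $t^2F$ points.

**The distances.** For distinct nodes $u,v$, put
$$d_0(u,v)=\begin{cases}\min\{r(u),r(v)\}&\text{if $u,v$ are adjacent in the forest},\\ \max\{r(u),r(v)\}&\text{otherwise.}\end{cases}$$
Points inherit the distances of their nodes, with $d_0=0$ within a node.

These distances are Euclidean. Write $s_u=r(u)^2$. Define a symmetric matrix $G$ by $G_{uu}=s_u/2$, by $G_{uv}=|s_u-s_v|/2$ for adjacent nodes, and by zero elsewhere. The off-diagonal entries in row $u$ sum to at most
$$\frac{s_u}2\Big((\sqrt2-1)+2\big(1-1/\sqrt2\big)\Big)=\frac{s_u}2.$$
So $G$ is diagonally dominant, and hence is the Gram matrix of some vectors $g_u$. We have
$$d_0(u,v)^2=\|g_u-g_v\|^2+|s_u-s_v|/2.$$
The last term is the squared $L^2$-distance between the indicator functions of $[0,s_u/2]$ and $[0,s_v/2]$. Sums of squared Euclidean distances are again squared Euclidean distances.

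To remove ties, call two points *linked* in either of two situations:

- one lies in the bulk of a node, and the other lies in the cloud of that node's parent;
- one lies at a root, and the other lies at a leaf of any tree.

Number the points by $\iota$ in order of non-decreasing radius, and let $a^*$ be the first point. Define a symmetric function on pairs of distinct points by $\pi(a^*,y)=-\iota(y)$ and
$$\pi(x,y)=\iota(x)+\iota(y)-3n\cdot\mathbb 1\{x,y\text{ linked}\}\qquad(x,y\ne a^*).$$

For small $\eta>0$, the numbers $1+\eta\pi(x,y)$ are the squared edge lengths of a slightly perturbed regular simplex. Hence, for every $\varepsilon>0$,
$$d(x,y)^2=d_0(x,y)^2+\varepsilon\big(1+\eta\pi(x,y)\big)\qquad(x\ne y)$$
defines a Euclidean metric on $n$ distinct points.

For small $\varepsilon$, every non-center compares the centers by $d_0$ and breaks ties as follows. The point $a^*$ prefers the later center in the numbering. Every other point prefers a linked center to an unlinked one, and otherwise prefers the earlier center.

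**An arbitrary pair of centers.** Let $c,c'$ be centers with $\iota(c)<\iota(c')$, and let $C,C'$ be their clusters. We find a point whose $d_0$-average to its own cluster is positive and at least $t/9$ times its $d_0$-average to the other cluster. There are finitely many pairs, so this gives $\mathrm{MVi}\ge t/10$ for all of them once $\varepsilon$ is small enough.

**Case 1: $r(c)=r(c')=0$.** All forest points join $c$. Hence $\bar d_0(c,C)>0=\bar d_0(c,C')$.

**Case 2: $r(c)=r(c')>0$.** The point $a^*$ joins $c'$, and all other anchor points join $c$. Hence $\bar d_0(a^*,C')\ge1$, while $\bar d_0(a^*,C)\le tF/(t^2F)=1/t$.

**Case 3: $r(c)=0$ and $r(c')=1$.** Let $v$ be the leaf containing $c'$. The anchor joins $c$. The clouds of $v$ and its parent join $c'$. Every other point has a tie in $d_0$, and joins $c'$ exactly if it lies at a root.

So at least half of the points of $C'$ lie at roots, and $\bar d_0(c',C')\ge t/2$. On the other hand, $\bar d_0(c',C)\le1+tF/(t^2F)\le2$.

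**Case 4: $r(c)<r(c')$ and $r(c')>1$.** Let $v$ be the node of $c'$. Consider a non-center $y$ that lies neither at $v$ nor at a neighbor of $v$. Then $d_0(y,c)\le d_0(y,c')$. Equality requires $r(y)\ge r(c')>1$, in which case $y\ne a^*$ and $y$ is not linked to $c'$. So all such points join $c$, and in particular $C$ contains the anchor.

Call a child of $v$ *free* if it is neither the node of $c$ nor the parent of that node. At least one child is free. The points of a non-free child are strictly closer to $c$ than to $c'$.

For a free child $h$ we have $r(c)\le r(h)$, so the points of $h$ have $d_0$-distance $r(h)$ to both centers. The bulk of $h$ is linked to $c'$ and not to $c$, so it joins $c'$. The reserve of $h$ is linked to neither center, so it joins $c$.

Let $h$ be the free child with the largest cloud, $M$ the size of this cloud, and $x$ its reserve. The anchor makes up at least half of $C$, so $\bar d_0(x,C)\ge r(h)/2$.

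Besides the bulk of $h$, the cluster $C'$ contains at most three clouds: those of $v$, of the parent of $v$, and of a smaller free sibling of $h$. Each has at most $M/t$ points, all within $d_0$-distance $\sqrt2\,r(h)$ of $x$. Since $|C'|\ge M$, we obtain
$$\bar d_0(x,C')\le3\sqrt2\,r(h)/t.$$
The ratio of the two averages is at least $t/(6\sqrt2)\ge t/9$. $\square$

## D Proof of Theorem 4

**Part (a).** By Lemma 2 we may assume $k=2$. For $s\in\mathbb Z_N$, let $|s|$ be the cyclic distance from $s$ to 0, and put
$$K(s)=\frac1{1+|s|}=\int_0^1a^{|s|}\,da,\qquad \kappa=\sum_{s\in\mathbb Z_N}K(s)=O(\log N).$$
Cyclic distance is proportional to the squared $L^2$-distance between indicator functions of half-circles. Since Gaussian kernels are positive semidefinite, so is each matrix $(a^{|i-j|})_{i,j}$, and hence so is $(K(i-j))_{i,j}$.

Choose an irrational $\gamma\in[\kappa/N,2\kappa/N]$, and vectors $w_i\in\mathbb R^{N+1}$, $i\in\mathbb Z_N$, with
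$$\langle w_i,w_j\rangle=K(i-j)+\gamma.$$
Let $x$ be their mean, and put $\beta=\gamma+\kappa/N\le2\gamma$. Then $\|x\|^2=\langle w_i,x\rangle=\beta$ for all $i$.

The data set consists of the $w_i$, the point $x$, and an *anchor* of $4N+5$ copies of the origin. It has $n=5N+6$ points. We make the copies distinct at the end.

Write $g(y,z)=\|y\|^2-\|y-z\|^2$. This function is concave in $z$, and $y$ prefers the mean $z$ with the larger value of $g(y,z)$.

*Claim 1: In a Lloyd fixed point, the anchor lies in one cluster.*

Otherwise the two means have equal norm. The inner product of any two non-anchor points, equal or not, is $\gamma$ plus a rational number. So the squared norm of a cluster mean is $\gamma f^2$ plus a rational number, where $f$ is the fraction of non-anchor points in the cluster.

As $\gamma$ is irrational, both clusters have the same $f$, namely $(N+1)/n$. But $N+1$ and $n$ are coprime, so both cluster sizes would be multiples of $n$. This is impossible.

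*Claim 2: Let $\emptyset\ne A\subsetneq\mathbb Z_N$, and let $z_A$ be the mean of $\{w_j:j\in A\}$. Then $g(w_i,z_A)\ge\gamma$ for some $i\notin A$.*

Put $F(i)=\sum_{j\in A}K(i-j)$, and let $\bar F$ be the average of $F$ over $A$. Then
$$g(w_i,z_A)=\gamma+\frac{2F(i)-\bar F}{|A|}.$$
Choose a maximal arc $I\subseteq A$ on which the average of $F$ is at least $\bar F$. After a rotation, $I=\{1,\dots,\ell\}$ and $0,\ell+1\notin A$, where these two indices may coincide.

For $j\in A\setminus I$ and $i\in I$, a shortest path from $j$ to $i$ passes through $0$ or $\ell+1$. Hence
$$K(i-j)\le K(0-j)+K(\ell+1-j).$$
For $j\in I$ we use that $sK(s)\ge s/(1+s)\ge1/2$ for $1\le s\le\ell$. This gives
$$\frac1\ell\sum_{i,j\in I}K(i-j)=1+2\sum_{s=1}^\ell\Big(1-\frac s\ell\Big)K(s)\le2\sum_{s=1}^\ell K(s)=\sum_{j\in I}\big(K(0-j)+K(\ell+1-j)\big).$$
Together these bounds give $\bar F\le F(0)+F(\ell+1)$. So the claim holds for $i=0$ or for $i=\ell+1$.

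*Claim 3: In a Lloyd fixed point, the anchor is a cluster by itself.*

Let $z'$ be the mean of the cluster containing the anchor, and let $z$ be the mean of the other cluster $C$. For any non-anchor point $y$, the inner products of $y$ with all non-anchor points are non-negative and sum to $(N+1)\beta$. Therefore
$$g(y,z')\le2\langle y,z'\rangle\le\frac{2(N+1)\beta}{4N+5}<\gamma,\qquad\text{whereas}\qquad g(y,x)=\beta\ge\gamma. \tag{7}$$

Let $A=\{j:w_j\in C\}$. If $A$ is empty, then $z=x$. Otherwise $z$ is a convex combination of $z_A$ and $x$.

If $A\ne\mathbb Z_N$, then Claim 2, concavity and (7) give some $i\notin A$ with $g(w_i,z)\ge\gamma>g(w_i,z')$. This contradicts (1). So $A=\mathbb Z_N$ and $z=x$, and (7) shows that $x\in C$ as well.

In the clustering of Claim 3, the violation at $x$ is
$$\frac{\|x-w_0\|}{\|x\|}=\sqrt{\frac{1-\kappa/N}{\beta}}\ \ge\ \sqrt{\frac{N-\kappa}{3\kappa}}=\Omega\big(\sqrt{N/\log N}\big).$$
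Every other 2-clustering strictly violates one of the inequalities (1). These finitely many strict violations persist when we move the anchor points slightly to make them distinct, and the displayed ratio changes by an arbitrarily small amount. $\square$

**Part (b).** An optimal clustering is a Lloyd fixed point: a point that strictly prefers another mean is not a singleton, and moving it would lower the cost.

Let $C\ne C'$ be clusters with $|C|\ge2$. Place the origin at the mean of $C'$, and let $\mu$ be the mean of $C$. For $A\subseteq C$, put $s_A=\sum_{y\in A}y$.

The clusters $C$ and $C'$ together cost $\sum_{y\in C\cup C'}\|y\|^2-|C|\,\|\mu\|^2$. For non-empty $A$, the clusters $A$ and $C'\cup(C\setminus A)$ together cost at most $\sum_{y\in C\cup C'}\|y\|^2-\|s_A\|^2/|A|$. Optimality therefore gives
$$\|s_A\|^2\le|A|\,|C|\,\|\mu\|^2\qquad\text{for all }A\subseteq C.$$
Since $s_A+s_{C\setminus A}=|C|\mu$, the parallelogram law yields $\|s_A-s_{C\setminus A}\|\le|C|\,\|\mu\|$.

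For $\xi\in\{\pm1\}^m$, take $A=\{y\in C:\langle y,\xi\rangle\ge0\}$. Then
$$\sum_{y\in C}|\langle y,\xi\rangle|=\langle s_A-s_{C\setminus A},\xi\rangle\le\sqrt m\,|C|\,\|\mu\|.$$
For uniformly random $\xi$, Khintchine's inequality states that $\mathbb E|\langle y,\xi\rangle|\ge\|y\|/\sqrt2$ (Szarek, 1976). Hence
$$\sum_{y\in C}\|y\|\le\sqrt{2m}\,|C|\,\|\mu\|.$$

Now let $x\in C$. Since $\|x-\mu\|\le\|x\|$, we have $\|\mu\|\le2\|x\|$. By convexity of the norm, $\|x\|\le\bar d(x,C')$. Thus
$$\bar d(x,C)\le\|x\|+\frac1{|C|-1}\sum_{y\in C}\|y\|\le\big(1+4\sqrt{2m}\big)\|x\|\le\big(1+6\sqrt m\big)\,\bar d(x,C').\qquad\square$$
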